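\documentclass[]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\ff}{\mathrm f}
\newcommand{\sig}{\operatorname{sig}}

\title{Boolean Reasoning for Noisy Shifting and Scaling\\ Patterns in Incremental Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A bicluster shows a shifting pattern when each of its values is, up to noise, the sum of a row effect and a column effect. Michalak and Aguilar--Ruiz proved that the inclusion--maximal patterns are encoded by the prime implicants of a Boolean function, in the case where all the column effects are equal.

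In this work the correspondence is extended to arbitrary column effects, and it is made efficient. Every conjunctive normal form of the new function can be exponentially larger than both the matrix and the set of solutions. Nevertheless, all the inclusion--maximal patterns can be listed in incremental polynomial time, either for one noise level or for all levels in increasing order. For one noise level the same holds for scaling patterns. When shifting and scaling are combined, no output--polynomial algorithm exists unless $\mathrm P=\mathrm{NP}$.

The main tool is an incremental polynomial algorithm for the maximal vertex sets of a weighted digraph that contain no negative cycle. It also settles, for difference constraints, the question of Khachiyan, Boros, Borys, Elbassioni and Gurvich on generating all maximal feasible subsystems of a linear system.
\end{abstract}

\section{Introduction}

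Biclustering looks for subsets of rows and columns of a matrix on which the values follow a simple model \cite{Cheng,Madeira}. Two models are central in gene expression analysis \cite{Aguilar}. In a shifting pattern the rows are translations of a common profile, and in a scaling pattern they are multiples of it. Measured values never follow such a model exactly, so an error has to be tolerated in every cell. A complete method should then report all the inclusion--maximal patterns. There may be exponentially many of them, so its running time is measured against the size of the output as well as the input.

Boolean reasoning gives complete methods by encoding patterns as prime implicants. It was applied to discrete and continuous data by Michalak and \'Sl\k{e}zak \cite{MS18,MS19}. Michalak and Aguilar--Ruiz \cite{MA21,MA23} extended it to $\delta$--shifting patterns, in which two cells of the same row differ by at most $\delta$. That model leaves no room for a profile that varies across the columns by more than the noise. The theorems of \cite{MA21} give no running time, and scaling patterns are left there for future research.

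The closest algorithmic results are those of Veroneze, Banerjee and Von Zuben \cite{Veroneze}. They list, in polynomial time per pattern, the maximal biclusters with noisy constant rows (the model of \cite{MA21}) and the maximal noise--free shifting biclusters. For noisy shifting biclusters their algorithm has no such guarantee. Moreover, as in the pCluster model \cite{Wang}, it tests only $2\times2$ submatrices, which does not ensure that a single profile fits the whole bicluster within the tolerance.

This work allows both noise and an unknown profile, and requires the whole bicluster to fit. Its results are the following.
\begin{itemize}
\item The inclusion--maximal shifting patterns are the prime implicants of a function that contains the one of \cite{MA21} as a special case, and they can be listed in incremental polynomial time (Ths.~\ref{th:boolean} and~\ref{th:main}). No output--polynomial algorithm appears to have been known for this problem.
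\item The same kind of guarantee holds for the search over all noise levels, in increasing order (Th.~\ref{th:ranked}), and for scaling patterns (Th.~\ref{th:scaling}).
\item It cannot hold for combined shifting and scaling unless $\mathrm P=\mathrm{NP}$, although such patterns can be recognized in polynomial time (Th.~\ref{th:hard}).
\end{itemize}

The positive results rest on a theorem about arbitrary weighted digraphs (Th.~\ref{th:extension}). Khachiyan et al.\ \cite{Khachiyan} proved that negative cycles, and hence minimal infeasible subsystems of linear inequalities, cannot be listed in output--polynomial time unless $\mathrm P=\mathrm{NP}$. They left the case of maximal feasible subsystems open. Corollary~\ref{cor:difference} answers their question for difference constraints. When all the weights are negative, the digraph problem is that of listing minimal feedback sets, which was solved by Schwikowski and Speckenmeyer \cite{SS}.

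Sec.~\ref{sec:def} fixes the notation. Sec.~\ref{sec:cost} explains why the known Boolean techniques do not suffice. Sec.~\ref{sec:induction} presents the induction theorems and the algorithm, and Sec.~\ref{sec:analysis} the two negative results. The proofs are collected in the Appendix.

\section{Definitions}\label{sec:def}

Let $\cM=(v_{i,j})$ be a rational matrix with a set $\cR$ of $n$ rows and a disjoint set $\cC$ of $m$ columns. Put $V=\cR\cup\cC$ and $h=n+m$. A bicluster with rows $\cI$ and columns $\cJ$, either of which may be empty, is identified with the set $X=\cI\cup\cJ$. The sets $X\cup\{x\}$ and $X\setminus\{x\}$ are written $X+x$ and $X-x$. Numbers are encoded in binary.

\begin{definition}
\textbf{($(\delta,\lambda)$--Shifting Pattern)} Let $\delta\ge0$ be rational, and let $\lambda\ge0$ be rational or $\infty$. A bicluster is a $(\delta,\lambda)$--shifting pattern if there are real numbers $a_i$ and $b_j$ such that
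\begin{equation}\label{eq:shift}
|v_{i,j}-a_i-b_j|\le\delta/2,\qquad |b_j-b_k|\le\lambda
\qquad(i\in\cI,\ j,k\in\cJ).
\end{equation}
\end{definition}

The parameter $\delta$ is the width of the noise band, and $\lambda$ limits the amplitude of the profile $b$. For $\lambda=0$, condition~\eqref{eq:shift} says that every row has range at most $\delta$, which is exactly the $\delta$--shifting pattern of \cite{MA21}. For $\lambda=\infty$ it is the unrestricted additive model.

\begin{definition}
\textbf{($\delta$--Scaling Pattern)} In a matrix with positive values, a bicluster is a $\delta$--scaling pattern if there are $g_i,b_j>0$ such that $|v_{i,j}-g_ib_j|\le\delta/2$ for all $i\in\cI$, $j\in\cJ$.
\end{definition}

\begin{definition}
\textbf{($\delta$--Combined Pattern)} A bicluster is a $\delta$--combined pattern if there are real $a_i,b_j$ and $g_i>0$ such that $|v_{i,j}-a_i-g_ib_j|\le\delta/2$ for all $i\in\cI$, $j\in\cJ$.
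\end{definition}

In each model, every subset of a pattern is a pattern. A pattern is \emph{inclusion--maximal} if no proper superset is a pattern.

\begin{definition}
\textbf{(Term of a Bicluster)} Every element of $V$ is also used as a Boolean variable. The term of $X\subseteq V$ is $\cP(X)=\bigwedge_{x\in V\setminus X}x$.
\end{definition}

A term is an \emph{implicant} of a function if it implies the function. It is \emph{prime} if this fails after any literal is removed. All the functions below are monotone, so their prime implicants contain no negations.

\begin{definition}
\textbf{(Enumeration Time)} An algorithm that lists solutions without repetition is output--polynomial if its total time is polynomial in the input size and the number of solutions. It runs in incremental polynomial time if, after $N$ solutions, it produces another one or stops within time polynomial in the input size and $N$.
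\end{definition}

\begin{definition}
\textbf{(Consistent and Covered Sets)} In a loopless digraph with arc weights, a set of vertices is consistent if the subgraph it induces has no directed cycle of negative weight. Given a list $\cL$ of sets, a set is covered if it is contained in some member of $\cL$, and uncovered otherwise.
\end{definition}

Paths and cycles are always directed and repeat no vertex.

\section{Boolean Reasoning and Its Cost}\label{sec:cost}

The function of \cite{MA21} has a clause $(i\lor j\lor k)$ whenever $|v_{i,j}-v_{i,k}|>\delta$. The matrix $\cM_1$ in Table~\ref{tab:examples} is the bicluster used in that paper to illustrate shifting. It is a noise--free $(0,\infty)$--shifting pattern, but these clauses reject it for every $\delta<39$.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|c|c|c|}
 & $c_1$ & $c_3$ & $c_6$\\ \hline
$r_1$ & 25 & 43 & 4\\
$r_3$ & 28 & 46 & 7\\
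$r_5$ & 23 & 41 & 2\\
$r_7$ & 26 & 44 & 5\\ \hline
\end{tabular}
\qquad\qquad
\begin{tabular}{c|r|r|r|}
 & $c_1$ & $c_2$ & $c_3$\\ \hline
$r_1$ & $-1$ & 0 & 1\\
$r_2$ & 1 & $-1$ & 0\\
$r_3$ & 0 & 1 & $-1$\\ \hline
\end{tabular}
\caption{The matrices $\cM_1$ (left) and $\cM_2$ (right).}\label{tab:examples}
\end{table}

Clauses on two rows and two columns are not enough either. Take $\lambda=\infty$ and $\delta=3/2$ in $\cM_2$. Every $2\times2$ submatrix is a pattern. However, the effects $a_i$ and $b_j$ cancel in the sum
\[
v_{2,1}+v_{3,2}+v_{1,3}-v_{1,1}-v_{2,2}-v_{3,3}=6,
\]
and six errors of size at most $3/4$ cannot account for it. So the whole matrix is not a pattern, and the clause that says so has six variables.

This matters for the running time. For a monotone conjunctive normal form (CNF) whose clauses have bounded length, the prime implicants can be listed in incremental polynomial time \cite{EG}. That covers the function of \cite{MA21} and the pCluster test. For long clauses there is a quasi--polynomial algorithm \cite{FK}, and also a quasi--polynomial lower bound under the Exponential Time Hypothesis \cite{KKW}. All these algorithms take the CNF as input, whereas here it can be exponentially larger than the output (Th.~\ref{th:cnf}). The prime implicants must therefore be found without writing the clauses.

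\section{Pattern Induction with Cycle Clauses}\label{sec:induction}

\subsection{$(\delta,\lambda)$--Shifting Patterns}

\begin{definition}
\textbf{(Boolean function that encodes all negative cycles)} The digraph $G_{\delta,\lambda}$ has vertex set $V$. For $i\in\cR$ and $j\in\cC$ it has arcs with weights
\[
w(i,j)=\delta/2+v_{i,j},\qquad w(j,i)=\delta/2-v_{i,j}.
\]
If $\lambda<\infty$, it also has an arc of weight $\lambda$ from each column to each other column. The associated function is
\[
\ff_{\delta,\lambda}(\cM)=\bigwedge_{Z}\ \bigvee_{x\in Z}x,
\]
where $Z$ ranges over the vertex sets of the negative cycles of $G_{\delta,\lambda}$.
\end{definition}

\begin{theorem}\label{th:boolean}
\textbf{(Implicants and $(\delta,\lambda)$--shifting patterns)} The following are equivalent: $X$ is a $(\delta,\lambda)$--shifting pattern; $X$ is consistent in $G_{\delta,\lambda}$; $\cP(X)$ is an implicant of $\ff_{\delta,\lambda}(\cM)$. The implicant is prime exactly when the pattern is inclusion--maximal.
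\end{theorem}

This statement combines the argument of \cite{MA21} with the classical criterion for the existence of potentials \cite[Ch.~8]{Schrijver}. In particular, $\ff_{\delta,0}$ is the same Boolean function as the one in \cite{MA21}. The main result is that the prime implicants can be generated efficiently.

\begin{theorem}\label{th:main}
\textbf{(Induction of all inclusion--maximal shifting patterns)} Given $\cM$, $\delta$ and $\lambda$, the prime implicants of $\ff_{\delta,\lambda}(\cM)$, and thus all inclusion--maximal $(\delta,\lambda)$--shifting patterns, can be listed by a deterministic algorithm in incremental polynomial time.
\end{theorem}

\subsubsection{Incremental Search}\label{sec:search}

A new maximal pattern exists exactly when some pattern is not covered by those already found. This can be decided in any weighted digraph.

\begin{theorem}\label{th:extension}
\textbf{(Search for an uncovered consistent set)} Let a weighted digraph on $h$ vertices and a list $\cL$ of $N\ge1$ consistent sets be given. With
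\[
O\bigl(h^6N^4(h+N)^2\bigr)
\]
operations one can find an uncovered consistent set or establish that there is none. The weights may lie in any totally ordered abelian group. They are only added, subtracted and compared, and every value computed from them is a signed sum of $h^{O(1)}$ input weights.
\end{theorem}

\begin{corollary}\label{cor:difference}
\textbf{(Maximal feasible subsystems)} The maximal consistent sets of a digraph with rational weights can be listed in incremental polynomial time. So can the maximal feasible subsystems of any rational system of inequalities of the form $x_q-x_p\le w$ with $p\ne q$.
\end{corollary}

A polynomial feasibility test does not by itself give such a conclusion: the analogous problem for Horn clauses is intractable \cite{DJM}.

The algorithm starts from an idea of Lawler, Lenstra and Rinnooy Kan \cite{LLR}, namely to look inside a known solution enlarged by one element $s$. There every negative cycle passes through $s$. Splitting $s$ in two and reweighting by a potential gives the following problem.

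\begin{definition}
\textbf{(Path Instance)} A path instance consists of a finite set $U$, two further vertices $s$ and $z$, a length $\ell(x,y)\ge0$ for all distinct $x\in U+s$ and $y\in U+z$, and a bound $L$. A set $X\subseteq U$ is safe if every path from $s$ to $z$ with inner vertices in $X$ has length at least $L$. For $v\in U$, the least length of a path from $s$ to $v$ with inner vertices in $X$ is $d_X(v)$, and the least length of a path from $v$ to $z$ with inner vertices in $X$ is $e_X(v)$.
\end{definition}

Given a list $\cL$ of safe sets, the task is to find an uncovered safe set. The unknown set will be built in order of distance from $s$, as in Dijkstra's algorithm. It has exponentially many possible initial parts, but only a few of them have to be kept.

\begin{definition}
\textbf{(Precedence and Signature)} Let $A\subseteq U$ and $t\in U\setminus A$. The set $A$ precedes $t$ if $d_A(a)\le d_A(t)$ for all $a\in A$. Put
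\[
F(A,t)=\{v\in U\setminus A:\ d_A(v)\ge d_A(t)\}.
\]
For $S\in\cL$, the signature of a length $\sigma$ is the pair
\[
\sig_{t,S}(\sigma)=\bigl(\{v\in U: d_S(v)>\sigma\},\ \{S^*\in\cL:\sigma+e_{S^*}(t)\ge L\}\bigr).
\]
\end{definition}

As $\sigma$ increases, the first component shrinks and the second grows. Hence there are at most $|U|+|\cL|+1$ signatures for fixed $t$ and $S$. The search has three steps.

\begin{enumerate}
\item Put $\cA_0=\{\emptyset\}$. For $k=0,\ldots,|U|-1$, build $\cA_{k+1}$ as follows. For every $t\in U$ and $S\in\cL$, take the sets $A\in\cA_k$ with $A\subseteq S-t$ that precede $t$, and group them by $\sig_{t,S}(d_A(t))$. From each group choose one set $A$ with the largest $d_A(t)$, and put $A+t$ in $\cA_{k+1}$.
\item The \emph{candidates} are the sets $A\in\bigcup_k\cA_k$ and, for each such $A$, the sets
\begin{equation}\label{eq:candidate}
W=A\cup\{t,u\}\cup\bigl(F(A,t)\cap S\cap S^*\bigr),
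\end{equation}
where $t,u\in U\setminus A$ (possibly equal) and $S,S^*\in\cL$.
\item Return a candidate that is safe and uncovered, if there is one.
\end{enumerate}

Lemma~\ref{lem:complete} in the Appendix shows that the search succeeds whenever an uncovered safe set exists. The proof is an exchange argument: the initial part of such a set is replaced by the representative of its group. If the exchange fails, the members of $\cL$ responsible for the failure supply the whole remaining part, in the form~\eqref{eq:candidate}.

\subsubsection{Exhaustive and Pruned Search}

A suitable $\delta$ is rarely known in advance. Searches over all tolerances were proposed in \cite{Kaytoue} for biclusters of similar values and in \cite{MA21} for $\lambda=0$. Here $\lambda$ is arbitrary, and it stays the same throughout the search.

\begin{definition}
\textbf{(Level and Tight Pattern)} The level $\rho(X)$ is the least real $\delta\ge0$ for which $X$ satisfies~\eqref{eq:shift}. The bicluster $X$ is tight if $\rho(X+x)>\rho(X)$ for every $x\in V\setminus X$.
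\end{definition}

The tight patterns are those that are inclusion--maximal for at least one $\delta$. Let $0=\alpha_0<\cdots<\alpha_q$ be the values of $\rho$. With new Boolean variables $\alpha'_1,\ldots,\alpha'_q$, put
\[
\ff_\lambda(\cM)=\bigwedge_{p=1}^q\bigl(\alpha'_p\lor\ff_{\alpha_{p-1},\lambda}(\cM)\bigr).
\]

\begin{theorem}\label{th:ranked}
\textbf{(Prime implicants and ordered search of all tight patterns)}
\begin{enumerate}
\item[(a)] The prime implicants of $\ff_\lambda(\cM)$ are exactly the terms $\cP(X)\land\alpha'_1\land\cdots\land\alpha'_p$ in which $X$ is tight and $\rho(X)=\alpha_p$.
\item[(b)] The tight patterns and their levels can be listed in nondecreasing order of level in incremental polynomial time. The same holds for those whose level does not exceed a given bound.
\end{enumerate}
\end{theorem}

For $\lambda=0$, the function $\ff_\lambda$ is the one used for exhaustive search in \cite{MA21}. Part (a) makes explicit a condition that is also needed there: $\alpha_p$ must be the level of the pattern, and not just a tolerance at which it is maximal. The algorithm of part (b) does not compute the values $\alpha_p$ in advance.

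\subsection{$\delta$--Scaling Patterns}

The noise in a $\delta$--scaling pattern is additive, so logarithms do not turn it into a shifting pattern with a uniform tolerance. Th.~\ref{th:extension} still applies, in the multiplicative group of positive rationals.

Let $G^\times_\delta$ have an arc $(i,j)$ of weight $v_{i,j}+\delta/2$ for every cell, and an arc $(j,i)$ of weight $(v_{i,j}-\delta/2)^{-1}$ whenever $v_{i,j}>\delta/2$. Let $\ff^\times_\delta(\cM)$ have one clause for each cycle whose weights have product less than $1$, formed by the vertices of that cycle.

\begin{theorem}\label{th:scaling}
\textbf{(Induction of all inclusion--maximal scaling patterns)} For a positive matrix $\cM$, the term $\cP(X)$ is a prime implicant of $\ff^\times_\delta(\cM)$ exactly when $X$ is an inclusion--maximal $\delta$--scaling pattern. These patterns can be listed in incremental polynomial time.
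\end{theorem}

\section{Complexity Analysis}\label{sec:analysis}

The usual procedure of Boolean reasoning writes a CNF and converts it into disjunctive form. For general shifting patterns it cannot be output--polynomial, however the conversion is done.

\begin{theorem}\label{th:cnf}
\textbf{(Size of the conjunctive form)} For every $k\ge2$ there is a $2k\times2k$ matrix with values in $\{-1,0,1\}$ such that, for $\delta=2-1/(2k)$, the function $\ff_{\delta,\infty}$ has exactly $2k$ prime implicants, while each of its CNFs has at least $4^k$ clauses.
\end{theorem}

The next result shows that Ths.~\ref{th:main} and~\ref{th:scaling} do not extend to rows that are both shifted and scaled.

\begin{theorem}\label{th:hard}
\textbf{(Hardness of combined patterns)} Whether a bicluster is a $\delta$--combined pattern can be decided in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no output--polynomial algorithm lists all inclusion--maximal $\delta$--combined patterns, even for positive matrices.
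\end{theorem}

\section{Conclusions}

The correspondence between prime implicants and inclusion--maximal patterns holds for the full additive and multiplicative models with bounded noise. In each of the two models all the patterns can be listed in incremental polynomial time, and in their combination they cannot unless $\mathrm P=\mathrm{NP}$.

The results are theoretical: the polynomial in Th.~\ref{th:extension} has high degree, and no experiments are reported. For a single tolerance with $\lambda=0$, and for noise--free patterns with $\lambda=\infty$, the algorithms of \cite{Veroneze} have better bounds. Two questions are not settled here. One is whether the time between consecutive outputs in Th.~\ref{th:main} can be made polynomial in the input size alone. The other is the question of \cite{Khachiyan} for general linear inequalities.

\section*{Appendix}

\subsection*{Proof of the Theorem for Implicants and Shifting Patterns}

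The classical criterion mentioned in Sec.~\ref{sec:induction} says that $X$ is consistent if and only if it has a \emph{potential}, that is, a function $\pi$ on $X$ with $\pi(y)-\pi(x)\le w(x,y)$ for all arcs inside $X$. Summing these inequalities along a cycle gives one direction. For the other, let $\pi(y)$ be the least weight of a path in $X$ that ends at $y$, the one--vertex path included. The argument is valid in every totally ordered abelian group.

\begin{proof}[\textbf{Proof of Theorem~\ref{th:boolean}}]
With $\pi(i)=-a_i$ for rows and $\pi(j)=b_j$ for columns, the inequalities~\eqref{eq:shift} say precisely that $\pi$ is a potential on $X$ in $G_{\delta,\lambda}$. So the patterns are the consistent sets.

The term $\cP(X)$ is an implicant if and only if every clause has a variable outside $X$, that is, no negative cycle lies in $X$. Removing a variable $x$ from $\cP(X)$ gives $\cP(X+x)$. Since subsets of patterns are patterns, primality is equivalent to inclusion--maximality.
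\end{proof}

\subsection*{Proofs of Theorems for Incremental Search}

Fix a path instance and a list $\cL$ of safe sets. Subsets of safe sets are safe, and supersets of uncovered sets are uncovered. Three further properties will be used.

\begin{enumerate}
\item[(P1)] If $X\subseteq Y$, then $d_Y\le d_X$ and $e_Y\le e_X$.
\item[(P2)] If $S$ is safe and $v\in S$, then $d_S(v)+e_S(v)\ge L$.
\item[(P3)] If $A\subseteq X$ and $d_A(v)\ge\sigma$ for all $v\in X\setminus A$, then $d_X(v)\ge\sigma$ for all $v\in X\setminus A$.
\end{enumerate}

The first is immediate. For (P2), the two shortest paths form a walk from $s$ to $z$ through $S$. As lengths are nonnegative, it contains a path from $s$ to $z$ that is no longer. For (P3), take a path from $s$ to $v$ with inner vertices in $X$. Its first vertex outside $A+s$ belongs to $X\setminus A$, so the part up to that vertex already has length at least $\sigma$.

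\begin{lemma}\label{lem:cross}
Let $S,S^*$ be safe, and let $t,u\in U\setminus A$ be distinct, with $A+u\subseteq S$ and $A+t\subseteq S^*$. Put $\sigma=d_A(t)$. If $d_S(u)\le\sigma\le d_A(u)$, then the set $W$ in~\eqref{eq:candidate} is safe.
\end{lemma}

\begin{proof}
We have $W-t\subseteq S$ and $W-u\subseteq S^*$. It is therefore enough to consider a path from $s$ to $z$ with inner vertices in $W$ that visits both $t$ and $u$. Every $v\in W\setminus A$ has $d_A(v)\ge\sigma$. By (P3), the path reaches each of $t$ and $u$ after a length of at least $\sigma$.

If $u$ comes after $t$, the part from $u$ to $z$ has its inner vertices in $S$. By (P2), its length is at least $L-d_S(u)\ge L-\sigma$.

If $t$ comes after $u$, the part from $t$ to $z$ has its inner vertices in $S^*$. By (P2) and (P1), its length is at least $L-d_{S^*}(t)\ge L-d_A(t)=L-\sigma$.

In both cases the whole path has length at least $L$.
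\end{proof}

\begin{lemma}\label{lem:glue}
Let $S$ be safe, let $A,Y\subseteq S$, and let $A$ precede $t$. Put $\sigma=d_A(t)$. If $d_A(y)\ge\sigma$ for all $y\in Y$ and $e_Y(t)\ge L-\sigma$, then $A\cup Y\cup\{t\}$ is safe.
\end{lemma}

\begin{proof}
Take a path from $s$ to $z$ with inner vertices in this set. If it avoids $t$, its inner vertices lie in $S$, so its length is at least $L$. Otherwise, by (P3), the part up to $t$ has length at least $\sigma$. It remains to show that the part from $t$ to $z$ has length at least $L-\sigma$.

If that part avoids $A$, its length is at least $e_Y(t)\ge L-\sigma$. If it visits some $a\in A$, then the part from $a$ to $z$ has its inner vertices in $S$. Its length is at least
\[
e_S(a)\ge L-d_S(a)\ge L-d_A(a)\ge L-\sigma,
\]
by (P2), (P1) and precedence.
\end{proof}

\begin{lemma}\label{lem:complete}
If an uncovered safe set exists, then some candidate of Sec.~\ref{sec:search} is safe and uncovered.
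\end{lemma}

\begin{proof}
Call a pair $(A,B)$ of disjoint subsets of $U$ a \emph{split} if
\begin{itemize}
\item $A\in\cA_k$ for some $k$,
\item $A\cup B$ is safe and uncovered, and
\item $A$ precedes every element of $B$.
\end{itemize}
Every uncovered safe set $B$ gives a split $(\emptyset,B)$. Choose a split $(A,B)$ with $|B|$ as small as possible, and put $T=A\cup B$. If $B=\emptyset$, then $A$ is the required candidate. So assume $B\ne\emptyset$. The members of $\cA_k$ have $k$ elements, hence $A\in\cA_k$ with $k<|U|$.

For $b\in B$, the pair $(A,B-b)$ is not a split. The only condition that can fail is that $T-b$ be uncovered. Thus there is $S_b\in\cL$ with $T-b\subseteq S_b$. Choose $t\in B$ with the least $d_A(t)$, and put
\[
\sigma=d_A(t),\qquad S=S_t,\qquad Y=B-t.
\]
Then $A\subseteq S$ and $Y\subseteq F(A,t)\cap S$.

\medskip
\noindent\emph{Case 1: $d_S(u)\le\sigma$ for some $u\in Y$.} Put $S^*=S_u$. The hypotheses of Lemma~\ref{lem:cross} hold, so the candidate $W$ in~\eqref{eq:candidate} is safe. Since $B\setminus\{t,u\}\subseteq F(A,t)\cap S\cap S^*$, it contains $T$ and is uncovered.

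\medskip
\noindent\emph{Case 2: $d_S(y)>\sigma$ for all $y\in Y$.} The set $A$ belongs to one of the groups formed for $t$ and $S$ in Step~1. Let $\hat A$ be the set chosen from that group, and put $\hat\sigma=d_{\hat A}(t)$. Then $\hat A\subseteq S$, the set $\hat A$ precedes $t$, and
\[
\hat A+t\in\cA_{k+1},\qquad\hat\sigma\ge\sigma,\qquad\sig_{t,S}(\hat\sigma)=\sig_{t,S}(\sigma).
\]
By (P1) and the first component of the signature,
\begin{equation}\label{eq:far}
d_{\hat A}(y)\ge d_S(y)>\hat\sigma\qquad(y\in Y).
\end{equation}
As $\hat A$ precedes $t$, this shows that $Y$ is disjoint from $\hat A$. Since $T$ is safe,
\[
e_Y(t)\ge e_T(t)\ge L-d_T(t)\ge L-\sigma\ge L-\hat\sigma.
\]
Lemma~\ref{lem:glue}, applied to $\hat A$ and $Y$, shows that $\hat T=\hat A\cup Y\cup\{t\}$ is safe. Moreover, for $a\in\hat A+t$ and $y\in Y$,
\[
d_{\hat A+t}(a)\le d_{\hat A}(a)\le\hat\sigma\le d_{\hat T}(y)\le d_{\hat A+t}(y),
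\]
where the third inequality follows from~\eqref{eq:far} and (P3). So $\hat A+t$ precedes every element of $Y$.

If $\hat T$ were uncovered, $(\hat A+t,Y)$ would be a split with $|Y|<|B|$. Hence $\hat T\subseteq S^*$ for some $S^*\in\cL$. By (P1) and (P2),
\[
\hat\sigma+e_{S^*}(t)\ge d_{S^*}(t)+e_{S^*}(t)\ge L.
\]
The second component of the signature now gives $\sigma+e_{S^*}(t)\ge L$.

Put $Y^*=F(A,t)\cap S\cap S^*$. Then $e_{Y^*}(t)\ge e_{S^*}(t)\ge L-\sigma$. Lemma~\ref{lem:glue}, applied to $A$ and $Y^*$, shows that $A\cup Y^*\cup\{t\}$ is safe. This is the candidate~\eqref{eq:candidate} with $u=t$. It contains $T$ because $Y\subseteq Y^*$, so it is uncovered.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:extension}}]
Among parallel arcs keep a lightest one. Add every missing arc between distinct vertices, with weight equal to the sum of the absolute values of the original weights. A cycle that uses a new arc is not negative, so the consistent sets do not change.

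\emph{The path instances.} Take $U\in\cL$ and a vertex $s\notin U$. Compute a potential $\pi$ on $U$ by the Bellman--Ford algorithm. Let $K$ be the largest of $0$ and the values $|w(s,x)-\pi(x)|$ and $|w(x,s)+\pi(x)|$ for $x\in U$. With a new vertex $z$, put, for distinct $x,y\in U$,
\begin{align*}
\ell(x,y)&=w(x,y)+\pi(x)-\pi(y), & \ell(s,z)&=L=2K,\\
\ell(s,x)&=K+w(s,x)-\pi(x), & \ell(x,z)&=K+w(x,s)+\pi(x).
\end{align*}
These lengths are nonnegative. For $k\ge1$, the length of a path $s,x_1,\ldots,x_k,z$ equals $L$ plus the weight of the cycle $s,x_1,\ldots,x_k,s$. As $U$ is consistent, a set $X\subseteq U$ is safe if and only if $X+s$ is consistent.

Consequently, $\cL_{U,s}=\{S\cap U:S\in\cL,\ s\in S\}$ is a list of at most $N$ safe sets. A set $X\subseteq U$ is covered by $\cL_{U,s}$ if and only if $X+s$ is covered by $\cL$. Run the search of Sec.~\ref{sec:search} with this list, for every pair $(U,s)$. If some run returns $X$, output $X+s$, which is consistent and uncovered.

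\emph{Completeness.} Suppose an uncovered consistent set exists, and let $T$ be an inclusion--minimal one. It is nonempty because $N\ge1$. Take $s\in T$. Then $T-s\subseteq U$ for some $U\in\cL$, and $s\notin U$ because $T$ is uncovered. In the instance for $(U,s)$, the set $T-s$ is safe and uncovered. By Lemma~\ref{lem:complete}, that run succeeds.

\emph{Running time.} In one run, each pair $(t,S)$ has at most $h+N$ signatures. So $|\cA_k|\le hN(h+N)$, and at most $h^2N(h+N)$ sets are stored in all. They give $O(h^4N^3(h+N))$ candidates. A candidate is formed and tested for safety in $O(h^2)$ operations by Dijkstra's algorithm, and compared with the list in $O(hN)$ operations. Steps 2 and 3 thus cost $O(h^5N^3(h+N)^2)$. Step~1 handles each stored set for at most $hN$ pairs $(t,S)$ and stays within the same bound. There are at most $hN$ runs.

Finally, the new weights, the potentials, $K$, the lengths and the distances are all signed sums of $h^{O(1)}$ input weights, and only the axioms of an ordered abelian group were used.
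\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:difference} and Theorem~\ref{th:main}}]
A consistent set can be extended to a maximal one by trying each vertex once, with a Bellman--Ford test. Start by extending the empty set. Then repeatedly apply Th.~\ref{th:extension} to the list of maximal sets found so far, and extend the set it returns. The extension is uncovered, hence new. A maximal consistent set that is not on the list is uncovered, so the procedure stops only when the list is complete. All numbers have polynomial bit length. This proves the first statement of the corollary, and with Th.~\ref{th:boolean} it proves Th.~\ref{th:main}.

For the second statement, regard an inequality $x_q-x_p\le w$ as an arc $(p,q)$ of weight $w$. A subsystem is feasible if and only if its arcs contain no negative cycle. Form a new digraph whose vertices are the inequalities. Join $e$ to $e^*$, with the weight of $e$, whenever the head of $e$ is the tail of $e^*$. Each cycle of the old digraph gives a cycle of the new one with the same weight. Each negative cycle of the new digraph gives a negative closed walk of the old one, which contains a negative cycle. So the feasible subsystems are exactly the consistent sets of the new digraph.
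\end{proof}

\subsection*{Proof of the Theorem for Exhaustive and Pruned Search}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:ranked}}]
A cycle $Z$ through $n_Z$ rows has weight $w_0(Z)+n_Z\delta$ in $G_{\delta,\lambda}$, where $w_0(Z)$ is its weight for $\delta=0$. Cycles without rows are never negative. Hence $\rho(X)$ exists, and it is the maximum of $0$ and the values $-w_0(Z)/n_Z$ over the cycles in $X$ with $n_Z\ge1$. It is nondecreasing in $X$. If $Q$ is a common denominator of the $v_{i,j}$ and of $\lambda$ (when finite), every level is an integer multiple of $1/(Q\,n!)$. Taking $a=b=0$ in~\eqref{eq:shift} shows that every level is at most $2\max|v_{i,j}|$.

(a) Let $E\subseteq\{1,\ldots,q\}$. By Th.~\ref{th:boolean}, the term $\cP(X)\land\bigwedge_{p\in E}\alpha'_p$ is an implicant if and only if $\rho(X)\le\alpha_{p-1}$ for each $p\in\{1,\ldots,q\}\setminus E$. Equivalently,
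\[
E\supseteq\{p\ge1:\alpha_p\le\rho(X)\}.
\]
No variable $\alpha'_p$ can be removed exactly when equality holds. Given equality, a variable $x\notin X$ can be removed exactly when $\rho(X+x)=\rho(X)$.

(b) Start with an empty list and $\gamma=0$. While $V$ is not on the list, do the following. Find the least level $\gamma^*$ of an uncovered set, together with an uncovered set of that level. Extend it to a maximal consistent set $X$ of $G_{\gamma^*,\lambda}$. Output $X$ and $\gamma^*$, add $X$ to the list, and put $\gamma=\gamma^*$.

The set $X$ was uncovered, so it is new and $\rho(X)=\gamma^*$. By maximality it is tight. The family of uncovered sets only shrinks, so the levels that are output do not decrease. In particular, for $\delta\ge\gamma$ all the listed sets are consistent in $G_{\delta,\lambda}$, and Th.~\ref{th:extension} decides whether $\gamma^*\le\delta$. Binary search over the multiples of $1/(Q\,n!)$ between $\gamma$ and $2\max|v_{i,j}|$ therefore finds $\gamma^*$ and the required set with polynomially many calls. In the first round no search is needed, since the empty set is uncovered and has level $0$.

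Every round outputs a new set, so $V$ is eventually listed. Let $T$ be tight, and let $X$ be the first output that contains $T$. At the start of that round $T$ was uncovered, so $\rho(X)\le\rho(T)$. Tightness and monotonicity force $X=T$. Thus all tight patterns are listed. For the pruned search, stop as soon as $\gamma^*$ exceeds the given bound.
\end{proof}

\subsection*{Proof of the Theorem for Scaling Pattern Induction}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:scaling}}]
Put $\pi(i)=1/g_i$ and $\pi(j)=b_j$. The condition on a cell becomes
\[
v_{i,j}-\delta/2\le\pi(j)/\pi(i)\le v_{i,j}+\delta/2,
\]
and its left half is automatic when $v_{i,j}\le\delta/2$. These are the potential inequalities of $G^\times_\delta$, written multiplicatively. So the patterns are the consistent sets for the ordered group of positive numbers, and the correspondence with prime implicants follows as in Th.~\ref{th:boolean}.

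Run the algorithm of Corollary~\ref{cor:difference} in this group. By Th.~\ref{th:extension}, every value is a product of polynomially many rational weights and their inverses, so it has polynomial bit length.
\end{proof}

\subsection*{Proofs of Theorems for the Complexity Analysis}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:cnf}}]
Divide the rows into pairs $R_1,\ldots,R_k$ and the columns into pairs $C_1,\ldots,C_k$, with indices modulo $k$. Put $-1$ on each block $R_p\times C_p$, put $1$ on each block $R_{p+1}\times C_p$, and put $0$ elsewhere. The arcs from $R_p$ to $C_p$ and from $C_p$ to $R_{p+1}$ have weight $-1/(4k)$. Every other arc has weight at least $1-1/(4k)$. A cycle has at most $4k$ arcs, so it is negative exactly when all its arcs are of the first kind. Hence a set is a pattern if and only if it is disjoint from one of the $2k$ pairs. This gives $2k$ prime implicants.

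Let $T$ be one of the $4^k$ sets with exactly one element in each pair. The assignment that is false exactly on $T$ falsifies the function, and so it falsifies a clause of any given CNF. Suppose that two distinct such sets $T_1,T_2$ falsify the same clause. Then so does the assignment that is false exactly on $T_1\cap T_2$. But $T_1\cap T_2$ misses a pair, so the function is true under that assignment, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:hard}}]
With $\kappa_i=1/g_i$ and $\tilde a_i=a_i/g_i$, the condition on a cell reads $|\kappa_iv_{i,j}-\tilde a_i-b_j|\le\kappa_i\delta/2$. This system is linear and homogeneous, so $\kappa_i>0$ may be replaced by $\kappa_i\ge1$. Recognition is therefore a linear program.

The hardness proof follows the usual scheme \cite{LLR,Khachiyan}: a matrix is built with a short list of evident patterns, and with a further pattern exactly when a given formula is satisfiable. Let $\Phi$ be a CNF with at least one variable and no empty clause.

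\medskip
\noindent\emph{Columns.} There is one column for each occurrence of a literal in $\Phi$. For each variable $k$ there are three more columns $p_k,q_k,o_k$. Let $P_k$ consist of $p_k$ and the positive occurrences of $k$, and let $Q_k$ consist of $q_k$ and the negative occurrences of $k$. Let $E_1,\ldots,E_r$ be the following sets, in this order:
\begin{itemize}
\item all the singletons $\{p_k\}$, $\{q_k\}$ and $\{o_k\}$;
\item for each clause, the set of its occurrence columns;
\item four copies of the set of all the $o_k$.
\end{itemize}
Add columns $z_0,\ldots,z_r$, and put
\[
\eta=3\cdot2^r,\qquad c=\eta+4,\qquad H=2^rc,\qquad\delta=10H.
\]

\noindent\emph{Rows.} Write $b(j)=b_j$ and $\varphi_i(b)=a_i+g_ib$. A cell with value $\beta+5H$ is called a \emph{floor} $\beta$, since it forces $\varphi_i(b(j))\ge\beta$. A cell with value $\beta-5H$ is a \emph{ceiling} $\beta$, since it forces $\varphi_i(b(j))\le\beta$. All other cells have value $0$. We always have $|\beta|\le H$. So if $|\varphi_i(b(j))|\le4H$, a cell is fitted as soon as its floor or ceiling, if any, is respected.

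The \emph{reference row} has floors $0$ at each $p_k$, $1$ at positive occurrences, $2$ at each $q_k$, $3$ at negative occurrences, and $H$ at $z_0$. It has the ceiling $c+7/4$ at $z_r$.

A \emph{gate} $(P,Q,o)$ is a row with ceilings $-1$ on $P$, ceilings $1$ on $Q$, and the floor $0$ at $o$. The remaining rows are the \emph{variable gates} $(P_k,Q_k,o_k)$ and the \emph{chain gates} $(E_i,\{z_{i-1}\},z_i)$ for $1\le i\le r$. The matrix has polynomial bit size. Adding a constant to all its values makes it positive and does not change the patterns.

A row or column that belongs to the bicluster under consideration is called \emph{kept}. Kept gates have two properties.
\begin{enumerate}
\item[(G1)] If the gate is fitted and $p\in P$, $q\in Q$ and $o$ are kept, then $b(o)\ge(b(p)+b(q))/2$. Indeed, its map $\varphi$ is affine and increasing, and $\varphi((b(p)+b(q))/2)\le0\le\varphi(b(o))$.
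\item[(G2)] Suppose that all $|b(j)|\le H$. Let $x,y\in[-H,H]$ satisfy $y-x\ge1$, with $b\le x$ on the kept columns of $P$, $b\le y$ on the kept columns of $Q$, and $b(o)\ge(x+y)/2$ if $o$ is kept. Then $\varphi(b)=(2b-x-y)/(y-x)$ fits the gate. We say that the gate \emph{uses} $(x,y)$.
\end{enumerate}

\noindent\emph{Standard values.} In all the fits constructed below, the reference row has the identity map, and each column of $P_k\cup Q_k$ takes the value of its reference floor. For chosen $\xi_1,\ldots,\xi_r\in[-\eta,3]$, put $b(z_0)=H$ and $b(z_i)=(b(z_{i-1})+\xi_i)/2$. Then
\begin{equation}\label{eq:chain}
4=c-\eta\le b(z_i)\le H,\qquad b(z_r)=c+\sum_{i=1}^r2^{i-r-1}\xi_i.
\end{equation}

Let $\cD$ consist of the singletons of all rows, the singletons $\{z_0\},\ldots,\{z_r\}$, and the sets $E_1,\ldots,E_{r-4}$.

\medskip
\noindent\emph{Claim 1: $V\setminus D$ is a pattern for every $D\in\cD$.}

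Put $b(o_k)=2$, except that $b(o_k)=-\eta$ if $D$ consists of the variable gate of $k$. Every kept variable gate uses $(1,3)$. All columns other than the $z_i$ have values at most $3$.

If $D$ consists of the reference row, put $\xi_j=3$ for all $j$, and let chain gate $j$ use $(3,b(z_{j-1}))$. Otherwise choose $i$ from the table below, put $\xi_i=-\eta$, and put $\xi_j=3$ for $j\ne i$. Each chain gate $j\ne i$ uses $(3,b(z_{j-1}))$, and chain gate $i$ is treated as shown.

\begin{center}\small
\begin{tabular}{|l|l|l|}\hline
$D$ & index $i$ & chain gate $i$\\ \hline
$E_j$, $j\le r-4$ & $j$ & uses $(-\eta,b(z_{i-1}))$\\
variable gate of $k$ & $E_i=\{o_k\}$, $i\le r-4$ & uses $(-\eta,b(z_{i-1}))$\\
chain gate $j$ & $j$ & is not kept\\
$\{z_j\}$, $j\ge1$ & $j$ & uses $(3,b(z_{i-1}))$\\
$\{z_0\}$ & $1$ & uses $(3,4)$\\ \hline
\end{tabular}
\end{center}

In each case (G2) applies. By~\eqref{eq:chain}, $b(z_r)\le c+3-2^{-r}\eta=c$, so the reference row is fitted too.

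\medskip
\noindent\emph{Claim 2: some pattern meets every member of $\cD$ if and only if $\Phi$ is satisfiable.}

\smallskip
\noindent$\Rightarrow$ Such a pattern keeps all the rows, all the columns $p_k,q_k,o_k,z_i$, and an occurrence in every clause. Replace each $b(j)$ by its image under the map of the reference row. That map becomes the identity, and the other maps remain affine and increasing. The floors and (G1) give $b(o_k)\ge1$, so each $E_i$ has a kept column with $b\ge0$.

Suppose that a positive and a negative occurrence of the same variable $k$ are both kept. Then $b(o_k)\ge2$ by (G1). Apply (G1) along the chain, choosing $o_k$ in the last four gates. This gives
\[
b(z_r)\ge c+\tfrac{15}{16}\cdot2>c+\tfrac74,
\]
which violates the ceiling. So the kept occurrences can all be made true, and $\Phi$ is satisfiable.

\smallskip
\noindent$\Leftarrow$ Take a satisfying assignment and remove only the false occurrences. The resulting set meets every member of $\cD$. Put $b(o_k)=3/2$. The variable gate of $k$ uses $(1,2)$ if $k$ is true, and $(0,3)$ if it is false. Put $\xi_i=3$ for $i\le r-4$ and $\xi_i=3/2$ otherwise, and let chain gate $i$ use $(\xi_i,b(z_{i-1}))$. By~\eqref{eq:chain},
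\[
b(z_r)\le c+\tfrac1{16}\cdot3+\tfrac{15}{16}\cdot\tfrac32=c+\tfrac{51}{32}<c+\tfrac74,
\]
so the reference row is fitted. This proves the claim.

\medskip
If $\Phi$ is unsatisfiable, the two claims show that every inclusion--maximal pattern is one of the sets $V\setminus D$, so there are at most $|\cD|$ of them. If $\Phi$ is satisfiable, some inclusion--maximal pattern meets every member of $\cD$. Run an output--polynomial algorithm for the time it is allowed on instances with at most $|\cD|$ solutions. If it has not stopped, $\Phi$ is satisfiable. If it has, its output decides the question. Thus such an algorithm implies $\mathrm P=\mathrm{NP}$.
\end{proof}

\end{document}
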